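# LINEAR PROGRAMS ON WHICH BLAND'S RULE IS SLOW UNDER EVERY ORDERING

Claude

*Autonomous unpublished manuscript*

We construct nondegenerate linear programs in $n$ variables, each with a starting basis, on which Bland's least-index rule makes $2^{\Omega(n^{1/6}/\log^2 n)}$ pivots however the variables are numbered. The proof rests on a general reduction. For bounded nondegenerate programs without level edges, a lower bound that holds for a constant fraction of the orderings can be made to hold for all orderings, at a polynomial cost in size.

**1. The choice of an ordering.** Consider a linear program

$$\text{maximize } cx \quad\text{subject to}\quad Ax=b,\quad x\geqslant 0, \tag{1.1}$$

with $n$ variables, where $A$ has full row rank and the feasible region is nonempty and bounded. We call the program, or its feasible region, *nondegenerate* if the basic variables are positive in every feasible basis. Feasible bases then correspond to vertices, and a pivot is determined by its entering variable. A nonbasic variable is *improving* if its reduced cost is positive, that is, if the objective grows when it enters. An edge is *level* if the objective is constant on it. When a polytope is given by inequalities, its variables are their slacks.

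Rule I of Bland [5] enters the improving variable of least index. Its choice of leaving variable plays no part in a nondegenerate program. It is really a family of $n!$ finite rules, one for each *ordering* of the variables. Avis and Chvátal [2] showed that a particular ordering can take exponentially many pivots. Friedmann, Hansen and Zwick [9] showed that a random ordering can take $2^{\tilde\Omega(\sqrt n)}$ pivots in expectation. In both examples the fault lies with the ordering, for the following reason.

*Observation 1.1.* Suppose that the variables are partitioned into groups, and that the feasible bases are the sets containing one variable from each group. If the variables of an optimal basis receive the lowest indices, then Rule I makes at most one pivot per group.

Indeed, the gain from a vertex to an optimum $x^*$ is $\sum_j \bar c_jx_j^*$, where $\bar c$ is the vector of reduced costs. So at any vertex that is not optimal, some variable of the optimal basis is improving. Only these variables enter, and none of them displaces another.

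It is natural to ask whether every program has a good ordering, to be chosen with full knowledge of the program and the starting basis. A monotone path of length $n^{O(\log n)}$ to an optimum always exists ([10]; see [14, Theorem 3.10]). We show that no ordering need come anywhere near this bound.

THEOREM 1.2. *There is a constant $\gamma>0$ with the following property. For every sufficiently large $n$ there is a nondegenerate program (1.1) with $n$ variables, and a feasible basis from which Rule I makes at least*
$$2^{\gamma n^{1/6}/\log^2 n}$$
*pivots under every ordering.*

This is a consequence of a statement about arbitrary programs.

THEOREM 1.3. *Suppose that a nondegenerate program (1.1) with $n\geqslant 2$ variables has no level edge. Suppose also that, from some feasible basis, Rule I makes at least $T$ pivots for at least a fraction $p>0$ of the orderings. Then there is a nondegenerate program (1.1) with $O((p^{-1}n\log n)^3)$ variables, and a feasible basis from which Rule I makes at least $T$ pivots under every ordering.*

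The proofs use one property of the rule: when a variable enters, no variable of smaller index is improving. Variables that have already entered therefore take precedence over those that were kept waiting. In §2 we give a small polytope in which some variable that has entered must become nonbasic again. In §3 we build a copy of a given polytope from such variables, and use the waiting variables as a clock that changes its objective. In §4 the clock tries many relabellings of one program, which proves Theorem 1.3. In §5 we supply a program to which that theorem applies.

**2. A four-dimensional polytope.** Let $\Gamma$ be defined by the nonnegativity of $x_1,x_2,u_1,u_2$ and of

$$\begin{aligned}
z_1&=5-x_1+x_2-12u_1+11u_2, & q_1&=6-x_1-3u_1+7u_2,\\
z_2&=5+x_1-x_2+11u_1-12u_2, & q_2&=6-x_2+7u_1-3u_2 .
\end{aligned}$$

Exchanging the subscripts 1 and 2 is a symmetry of $\Gamma$; we speak of *mirror images*. Since $z_1+z_2=10-u_1-u_2$, the polytope is bounded. Put

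$$h=q_1+q_2,\qquad \xi=u_1+u_2-\tfrac{32}{11}.$$

The table lists six vertices, with $h$ expressed in their nonbasic variables. The last column gives all pivots that decrease $h$ and in which neither $z_1$ nor $z_2$ enters.

| vertex | $(x_1,x_2,u_1,u_2)$ | $h$ | entering variable and next vertex |
|---|---|---|---|
| $V_0$ | $(0,0,0,0)$ | $12-x_1-x_2+4u_1+4u_2$ | $x_1$: $V_1$; $x_2$: mirror image of $V_1$ |
| $V_1$ | $(5,0,0,0)$ | $7+z_1-2x_2+16u_1-7u_2$ | $u_2$: $V_2$; $x_2$: $V_3$ |
| $V_2$ | $(\frac{31}4,0,0,\frac14)$ | $\frac14(21-3z_1+7q_1-x_2+u_1)$ | $x_2$: $V_3$ |
| $V_3$ | $(6,1,0,0)$ | $5-z_1+2q_1-2u_1+u_2$ | $u_1$: $V_4$ |
| $V_4$ | $(0,19,2,0)$ | $\frac13(3-3z_1+8q_1+2x_1-11u_2)$ | $u_2$: $V_5$ |
| $V_5$ | $(0,\frac{260}{11},\frac{29}{11},\frac3{11})$ | $q_1+q_2$ | none |

The nonbasic variables at $V_5$ are $x_1,z_1,q_1,q_2$. All four of $z_1,z_2,q_1,q_2$ vanish only at $F=(26,26,5,5)$. Three of them vanish only on the edges from $F$ to $V_5$ and to $(46,0,3,7)$, and on the mirror images of these edges. No two of them vanish at a point of $\Gamma$ on a coordinate axis. Hence five variables never vanish together, and $\Gamma$ is nondegenerate. The table gives the following.

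*Observation 2.1.* Suppose that a path from $V_0$ begins with $x_1$ entering, that $h$ never increases on it, and that neither $z_1$ nor $z_2$ enters. Then the path first reaches $h=0$ at $V_5$, where $x_1$ is nonbasic again, and $\xi\leqslant 0$ up to that point. On the edge from $V_5$ to $F$ we have $\xi=3x_1/11$. The mirror statement holds if $x_2$ enters first.

Thus every such descent leaves us with a useful variable that has already entered. It is either an $x$ that is nonbasic at the end of the descent, or a $z$, which is nonbasic at $F$.

**3. Forcing a sequence of objectives.** Let $Q=\{\xi\geqslant 0: A\xi=b\}$ be a nondegenerate polytope with $N$ variables. Given vectors $c_0,c_1$, put $c_j=c_0+j(c_1-c_0)$ for every integer $j$. Assume that none of $c_0,\dots,c_K$ has a level edge, where $K\geqslant 1$. For a given ordering, the *tour* starts at the optimum of $c_0$ and applies Rule I, to optimality, to each of $c_1,\dots,c_K$ in turn.

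THEOREM 3.1. *If the tour has at least $T$ pivots under every ordering, then there is a nondegenerate program (1.1) with $O(KN^2)$ variables, and a feasible basis from which Rule I makes at least $T$ pivots under every ordering.*

We describe the program, make two observations about it, and then prove the theorem. We write $\Sigma v$ for the sum of the components of a vector $v$.

*Normalization.* Since $Q$ is bounded, the row space of $A$ contains a positive vector. After row operations and a scaling of the variables, we may assume that $A$ is positive and has column sums 1. Scaling $b$, or perturbing it slightly, does not affect the tour. We take $b$ to be generic, and small in terms of $A$. Then

$$\bar Q=\{\xi\geqslant 0:A\xi\leqslant b\}$$

is nondegenerate and has $Q$ as a face. We call the slacks of $A\xi\leqslant b$ *artificial*. Their sum is $\Sigma b-\Sigma\xi$.

Choose $M$ larger than the absolute values of all entries of $c_{-K-1},\dots,c_K$. Choose it also so large that, for $0\leqslant j\leqslant K$ and $M_j\geqslant M$, the objective

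$$c_j\xi+M_j\Sigma\xi \tag{3.1}$$

gives every artificial variable a negative reduced cost at every vertex of $Q$. The optimum of $c_j$ on $Q$ is then the unique optimum of (3.1) on $\bar Q$.

*Strips.* Take $N$ copies of $\Gamma$, and let $\xi=(\xi_1,\dots,\xi_N)$ list their functions $\xi$. Add one coordinate $w_i$ for each row of $A$, and impose

$$A\xi\leqslant b+w,\qquad 0\leqslant w_i\leqslant 10N .$$

We call this polytope a *strip*. It is nondegenerate because $b$ is generic. On it we define

$$g_k=c_{k-K-1}\,\xi+(2k-2K-1)M\,\Sigma\xi-M'\,\Sigma w .$$

This function is affine in $k$. For $0\leqslant k\leqslant K$ every $\xi_i$ has a negative coefficient in it. For $k=K+1+j$ with $0\leqslant j\leqslant K$, its $\xi$-part has the form (3.1). We choose $M'$ larger than the absolute value of every reduced cost that the $\xi$-part of $g_k$ has in a feasible basis of $\bar Q$, for $0\leqslant k\leqslant 2K+1$.

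*Blocks.* For a polytope $R$ let

$$R^+=\{(x,s):x\in(1+s)R,\ 0\leqslant s\leqslant 1\}.$$

This has the face lattice of $R\times[0,1]$. An affine function $\varphi$ on $R$ extends to the affine function $(1+s)\varphi(x/(1+s))$ on $R^+$, for which we keep the same name. When $s$ enters at the vertex $(v,0)$, the function $\varphi$ changes at the rate $\varphi(v)$.

Let $C$ be the product of $N$ strips. On $C$ define

- $H$, the sum of $h$ over all $N^2$ copies of $\Gamma$;
- $G_k$, the sum of $g_k$ over the strips;
- $Z=(Z_1,\dots,Z_N)$, where $Z_i$ is the sum of the $2N$ variables $z$ in strip $i$.

Let $\eta>0$ be smaller than every positive value of $H$ at a vertex of $C$. Form $C^+$, with new coordinate $s$, and put

$$\bar s=1-s,\qquad D=H+\eta\bar s .$$

Next form $(C^+)^+$, with new coordinate $y$, and put $\bar y=1-y$. A *block* $B$ is the part of $(C^+)^+$ on which

$$AZ\leqslant b'+20N^2\bar y\quad\text{(componentwise)}. \tag{3.2}$$

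Here $b'$ is generic, and so close to $b$ that it defines the same feasible bases of $\bar Q$. Thus $B$ is nondegenerate. The inequalities (3.2) are strict wherever $y=0$. On $B$ we define

$$f_\ell=c_{\ell-2K-3}\,Z+M\,\Sigma Z ,$$

which is affine in $\ell$.

A vertex of $B$ is *open* if $s$ and $y$ are nonbasic. It is *cleared* if $D=0$, and *finished* if $D=0$ and $y=1$. Finished vertices exist, since we may put every copy of $\Gamma$ at $F$ and every $w_i$ at its upper bound. At an open vertex, $D$ changes at the rate $H-\eta$ when $s$ enters, and at the rate $D>0$ when $y$ enters.

*The program.* Take the product of $m=3K+3$ blocks, distinguished by superscripts, and put $\theta=2K+\frac32$. Let $\delta,\delta',\varepsilon$ be positive numbers, chosen in this order, each sufficiently small in terms of what precedes it. Define

$$\Psi_k=(k-\theta)\sum_\beta y^\beta+\delta'\sum_\beta G_k^\beta .$$

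In every block $\beta$, replace the inequalities $\bar y^\beta\geqslant0$ and $\bar s^\beta\geqslant 0$ by

$$\tilde y^\beta=\bar y^\beta+\delta\Big(f_0^\beta+\sum_\alpha (f_1^\alpha-f_0^\alpha)\Big)\geqslant 0,
\qquad
\tilde s^\beta=\bar s^\beta+\varepsilon(\Psi_1-\Psi_0)\geqslant 0 .$$

The objective is to maximize

$$-\sum_\beta D^\beta+\varepsilon\eta\Psi_0 .$$

Since $B^m$ is nondegenerate, these small changes preserve its feasible bases and its nondegeneracy. A basis therefore assigns a vertex of $B$ to each block, and a pivot moves one block along an edge of $B$. There are $O(KN^2)$ variables. We start with every copy of $\Gamma$ at $V_0$ and with $w=0$, $s=y=0$. From now on $k$ denotes the number of cleared blocks and $\ell$ the number of finished blocks.

*Observation 3.2.* Suppose that every block is open or cleared, and let a nonbasic variable of block $\beta$ be given. Compute in $B$ the rates at which the following functions change when it enters:

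(a) $-D$;

(b) $(k-\theta)y$;

(c) $G_k$ if $\ell=0$, or $(k-\theta)f_\ell$ if block $\beta$ is finished.

If one of the rates so defined is nonzero, then the first nonzero rate has the sign of the variable's reduced cost.

PROOF. Substituting for $\bar s$ in the cleared blocks, we can write the objective as

$$-\sum_{\alpha\text{ open}}D^\alpha-\sum_{\alpha\text{ cleared}}(H^\alpha+\eta\tilde s^\alpha)+\varepsilon\eta\Psi_k .$$

The second sum involves only nonbasic variables. The nonbasic variables of an open block have not been modified, so such a block moves exactly as in $B$ if it is $\beta$, and otherwise does not move. Hence the two sums contribute exactly the rate (a). Since $\varepsilon$ is chosen last, it remains to examine the rate of $\Psi_k$ in the polytope with $\varepsilon=0$.

Substituting for $y$ in the finished blocks gives

$$\sum_\alpha y^\alpha=\sum_{\alpha\text{ unfinished}}y^\alpha+\sum_{\alpha\text{ finished}}(1-\tilde y^\alpha)
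+\delta\Big[\sum_{\alpha\text{ finished}}f_\ell^\alpha+\ell\sum_{\alpha\text{ unfinished}}(f_1^\alpha-f_0^\alpha)\Big].$$

By the same reasoning, the first two sums contribute exactly the rate of $y$ in $B$. If $\ell=0$, no modified variable is nonbasic, and the rate of $\Psi_k$ is the rate (b) plus $\delta'$ times the rate (c). In general the bracket has rate $O(1)$. If $\beta$ is finished, its rate is that of $f_\ell$ in $B$, up to $O(\delta)$. The assertion follows because $\delta'$ is chosen after $\delta$. ∎

Fix any ordering and apply Rule I. Observation 3.2 has the following consequences, by induction on the pivots.

- In an open block $y$ never enters. The variable $s$ enters only if $H=0$, and this pivot clears the block.
- A cleared block stays cleared. Thus every block is always open or cleared.
- While $k<\theta$, every $y$ is nonbasic and $\ell=0$.
- Once $k>\theta$, a finished block stays finished.
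- When the algorithm stops, every block is finished.

So $k$ and $\ell$ each rise from $0$ to $m$ in unit steps. The next observation says that these steps are slow.

*Observation 3.3.* Let $t$ be a pivot that clears a block, and let $\tau$ be the largest index that has entered up to and including $t$. Call a pivot *late* if its entering index exceeds $\tau$.

(a) For each value less than $m$ that $k$ takes after $t$, some late pivot is made while $k$ has that value.

(b) If $t$ raises $k$ to $2K+2$, then for each of the values $2K+3,\dots,m-1$, some late pivot is made while $\ell$ has that value.

PROOF. (a) Let $t'$ and $t''$ be consecutive clearing pivots, with $t'$ not before $t$. Let $t^*$ be the last late pivot that is not after $t'$. If there is none, let $t^*$ be a pivot, not after $t$, at which $\tau$ enters. Let $\alpha$ be the block of $t^*$.

Just before $t^*$, no variable of index at most $\tau$ outside block $\alpha$ is improving. So each other open block minimizes $D$ on the face of $B$ on which its nonbasic variables of index greater than $\tau$ vanish. This face contains no cleared vertex, and the block cannot leave it without a late pivot. Hence $t'$ clears $\alpha$. The block cleared by $t''$ is then different from $\alpha$, and it needs a late pivot after $t^*$. That pivot comes after $t'$ and not after $t''$.

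(b) By (a), a late pivot is made while $k=2K+2$, and at that time $\ell\leqslant 2K+2$. Let $t'$ raise $\ell$ to one of the stated values. Then there is a last late pivot $t^*$ not after $t'$, and it is made with $k>\theta$. Just before $t^*$, each unfinished block other than that of $t^*$ maximizes $(-D,y)$ lexicographically on the face described above. The argument of (a) now applies with finishing in place of clearing. ∎

PROOF OF THEOREM 3.1. Let $E$ be the set of the first $K+1$ blocks to be cleared. Let $t_1$ and $t_2$ be the pivots that raise $k$ to $K+1$ and to $2K+2$. We shall find a copy of $\bar Q$ in the program, an index $\tau$, and consecutive periods $0,\dots,K$ of the run with three properties:

(i) In period $j$, each nonzero reduced cost of the copy, for an objective of the form (3.1), has the same sign as the reduced costs of the variables representing it.

(ii) Each nonartificial variable of the copy has a representative of index at most $\tau$.

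(iii) Each period contains a moment at which no variable of index at most $\tau$ is improving.

These properties suffice. At the moment (iii) of period 0, the copy is optimal on the face of $\bar Q$ defined by its nonbasic artificial variables. That face contains $Q$. So the copy is at the optimum of $c_0$, and it stays there for the rest of the period. In period 1 no artificial variable enters. Order the variables of $Q$ by the least indices of their representatives. Each pivot of the copy is then the pivot of Rule I for $c_1$, and by (iii) the optimum is reached within the period. Continuing in this way, the copy performs a whole tour, which has at least $T$ pivots.

*Case 1: in some strip of some block of $E$, no variable $z$ enters before $t_2$.* While this block is open we have $k\leqslant K$. We claim that, during this time, the copies of $\Gamma$ in the strip follow the paths of Observation 2.1 and $w$ remains nonbasic at zero.

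Indeed, $\xi\leqslant 0$ on those paths, so the inequalities $A\xi\leqslant b+w$ are strict and do not obstruct them. No pivot increases $h$, by Observation 3.2(a). No $w_i$ enters, by Observation 3.2(c). A copy that has reached $V_5$ or its mirror image stays there, because its nonbasic $x$ would increase some $\xi_i$, which has a negative coefficient in $g_k$. This proves the claim.

When the block is cleared, each copy of $\Gamma$ in the strip is therefore at $V_5$ or its mirror image, and its nonbasic $x$ has entered earlier. Consider the face of the strip on which the $q$'s, the $w$'s and the currently nonbasic $z$'s vanish. On this face each of those $x$'s is a positive multiple of the corresponding $\xi_i$. Since $b$ is small, no copy of $\Gamma$ can reach $F$ on it. The face is thus a scaled copy of $\bar Q$.

The strip remains in this face until $t_2$. The $q$'s are not improving, the $w$'s are not improving by the choice of $M'$, and the $z$'s do not enter by assumption. Let period $j$ be the time during which $k=K+1+j$, and let $\tau$ be the largest index that has entered up to $t_1$. Then (i) follows from Observation 3.2(c), property (ii) holds for the $x$'s, and (iii) follows from Observation 3.3(a).

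*Case 2: in every strip of every block of $E$, some variable $z$ enters before $t_2$.* Since $|E|=K+1$, some block of $E$ is among the first $m-K=2K+3$ blocks to be finished. From then on it remains in the face $\{D=0,\ y=1\}$ of $B$.

On this face $AZ\leqslant b'$. Since $b'$ is small, every copy of $\Gamma$ is near the scaled vertex $F$, where $z_1$ and $z_2$ serve as coordinates and the $x$'s and $u$'s are positive. Each $w_i$ ranges over an interval whose lower end is positive. So the face is combinatorially the product of a cube with

$$\{z\geqslant 0: AZ\leqslant b'\}.$$

The latter is a copy of $\bar Q$ in which the $i$th variable is split into the $2N$ parallel variables $z$ of strip $i$. Pivots in the cube, and exchanges of parallel variables, do not change the basis of the copy.

Let period $j$ be the time during which $\ell=2K+3+j$, and let $\tau$ be the largest index that has entered up to $t_2$. Then (i) follows from Observation 3.2(c), since $k>\theta$. Property (ii) is the hypothesis of this case. Property (iii) follows from Observation 3.3(b), except in the last period, where it holds when the algorithm stops. ∎

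**4. Trying many relabellings.** We now arrange that every tour contains a long run of a given program.

PROOF OF THEOREM 1.3. Let $P=\{x\geqslant 0:Ax=b\}$ be the given polytope, $c$ its objective, and $v$ the starting vertex. Let $c'$ be an objective whose unique optimum is $v$. By adding variables fixed at 1, we may assume that $n$ is a power of 2.

Put $J=\lceil p^{-1}n\ln n\rceil$. There are permutations $\pi_1,\dots,\pi_J$ with the following property. For every ordering of $n$ symbols $X_1,\dots,X_n$, there is a $t$ such that Rule I makes at least $T$ pivots when $x_i$ receives the index of $X_{\pi_t(i)}$. Indeed, independent random permutations fail to have this property with probability at most $n!\,(1-p)^J<1$.

There is a network of $O(n\log n)$ switches, each with two inputs and two outputs, that realizes any permutation of $n$ wires when each switch is suitably set straight or crossed [13]. Fix a setting for each $\pi_t$. We feed $x$ into the network and call the outputs $X$.

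Define a polytope $Q$ whose coordinates are $x$, the values on the wires, and $\lambda,\omega\in\mathbb R^J$. Its constraints are

$$Ax=b,\qquad \Sigma\lambda=1,\qquad \Sigma\omega=(c-c')x,$$
$$\lambda_t\geqslant 0,\qquad |\omega_t|\leqslant R\lambda_t+\delta,\qquad X_i\geqslant-\delta,$$

and, for each switch with inputs $a,a'$ and outputs $o,o'$,

$$o+o'=a+a',\qquad |o-a|\leqslant R\mu+\delta,\qquad |o-a'|\leqslant R(1-\mu)+\delta .$$

Here $\mu$ is the sum of those $\lambda_t$ for which the switch is crossed, and $R$ is large in terms of $P$, $c$ and $c'$. Each absolute value stands for two inequalities. In each inequality, $\delta$ stands for a separate small, generic, positive number.

The vector $X-x$ is bounded, so $x$ is bounded below, and hence $Q$ is bounded. By genericity $Q$ is nondegenerate. It has $N=O(J+n\log n)$ variables.

Consider the face $Q_t$ on which $\lambda_t=1$. There each switch follows its setting for $\pi_t$, up to an error confined to a short interval. Each $\omega_r$ with $r\neq t$ is also confined to a short interval. The remaining inequalities involving $R$ are strict, and $X_{\pi_t(i)}$ is close to $x_i$. Since $P$ is nondegenerate, $Q_t$ is combinatorially the product of $P$ and a cube, with the slack of $X_{\pi_t(i)}\geqslant-\delta$ in the role of $x_i$. When one of these slacks enters, the errors and the $\omega_r$ with $r\ne t$ stay fixed, and $x$ moves parallel to the corresponding edge of $P$.

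Put $\kappa_t=2t-\frac32$. For $0\leqslant j\leqslant K=2J-1$, let $c_j$ be the objective

$$M\sum_t(2j\kappa_t-\kappa_t^2)\lambda_t+c'x+\sum_t(j-2t+2)\,\omega_t ,$$

which is affine in $j$. Let $j$ be $2t-2$ or $2t-1$. The coefficient $2j\kappa_r-\kappa_r^2=j^2-(j-\kappa_r)^2$ is largest for $r=t$ only. So for large $M$ every optimum lies in $Q_t$, and no improving edge leaves $Q_t$. On the edges of $Q_t$ that correspond to edges of $P$, the objective acts as $c'$ if $j=2t-2$, and as $c$ if $j=2t-1$.

Add the same small generic vector to all the $c_j$. This removes level edges and preserves the signs of nonzero reduced costs. The optimum of $c_{2t-2}$ then lies over $v$. When Rule I is applied to $c_{2t-1}$ from there, its pivots in the factor $P$ are exactly those of Rule I for $c$, under the ordering relabelled by $\pi_t$.

Every tour therefore has at least $T$ pivots. Theorem 3.1 gives the required program, with $O(KN^2)=O((p^{-1}n\log n)^3)$ variables. ∎

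**5. A program that is slow for many orderings.** The program of this section implements the randomized counter of [9], and follows that paper in using parallel variables and chains to control priorities. We give a full proof because we need a bound on a probability rather than on an expectation.

THEOREM 5.1. *For all sufficiently large $L$ there is a nondegenerate program (1.1) with $O(L\log^3L)$ variables and no level edge, and a feasible basis from which Rule I makes at least $2^{\sqrt L}-1$ pivots for at least a third of the orderings.*

PROOF. Put $d=\lceil 4\log_2L\rceil$. There are $L$ *tiers*, with tier $L$ the highest. Each tier is a rooted tree of *cells*. It consists of a path of $d^2$ cells, called the *stem*, followed by $d$ *branches*, each a path of $d$ cells attached to the end of the stem. List the cells by decreasing tier, and within a tier from the root outward.

Cell $e$ has variables $x_e,w_{e1},\dots,w_{ed}$ and the equation

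$$x_e+\sum_j w_{ej}=b_e+\sum_{e'\text{ after }e}W_{e'e}\,x_{e'} .$$

The objective is $\sum_e c_ex_e$. Whatever $W$ is, we can choose the $b_e$, from last to first, so large that every right-hand side is positive on the feasible region. The program is then bounded and nondegenerate, and a feasible basis consists of one variable from each cell.

Call $e$ *on* if $x_e$ is basic, and *off* otherwise. Define

$$r_e=c_e+\sum_{e'\text{ before }e}W_{ee'}\,\rho_{e'},\qquad
\rho_e=\begin{cases}r_e&\text{if $e$ is on,}\\0&\text{if $e$ is off.}\end{cases}$$

The $\rho_e$ are the simplex multipliers. If $e$ is off, then $x_e$ has reduced cost $r_e$. If $e$ is on, then every $w_{ej}$ has reduced cost $-r_e$.

By the choice of $c$ and $W$ we can make $r_e$ any affine function of the earlier multipliers. Let $\delta>0$ be small. For the root of tier $i$ put $r_e=\sigma_i$. For any other cell, with parent $e'$, put $r_e=\rho_{e'}-\delta$. Here $\sigma_L=1$ and

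$$\sigma_{i-1}=\sigma_i-2\rho_{\text{end of stem }i}+2\sum_{\text{ends }e\text{ of the branches of tier }i}\rho_e .$$

If all proper ancestors of a cell $e$ in tier $i$ are on, then $r_e=\sigma_i+O(\delta)$. Otherwise $r_e$ is negative and $O(\delta)$.

Call a stem or branch *complete* if all its cells are on. Say that a tier *pulses* if its stem is complete and none of its branches is. Then $\sigma_{i-1}=\mu\sigma_i+O(\delta)$, where $\mu=-1$ if tier $i$ pulses and $\mu\geqslant 1$ otherwise. So $r_e$ is never zero. It is positive exactly when all proper ancestors of $e$ are on and an even number of higher tiers pulse. We then call $e$ *wanted*.

Perturb the objective slightly to remove level edges. This can only add pivots that exchange two $w$'s of one cell, and these switch no cell. Start with all cells off.

Generate a random ordering by giving the variables independent keys, uniform in $[0,1]$. Consider the following conditions.

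(a) Every cell has a $w$ with key below $\frac12$.

(b) Every branch has an $x$ with key above $\frac12$.

(c) Every tier has a branch whose $x$'s all have keys below $1-1/d$.

(d) Every stem has an $x$ with key above $1-1/d$.

The probability that one of them fails is at most

$$L\big(2d^2\,2^{-d}+d\,2^{-d}+(3/4)^d+\exp(-d)\big)=o(1).$$

Let $e_i$ be the cell of stem $i$ whose $x$ has the largest key, and call that key $\kappa_i$. Any $L$ distinct numbers contain a monotone subsequence of length at least $\sqrt L$ [8]. By symmetry, with probability at least $\frac12$ there are tiers $i_1<\dots<i_a$ with $a\geqslant\sqrt L$ and $\kappa_{i_1}<\dots<\kappa_{i_a}$. For large $L$, this and (a)–(d) hold together with probability at least $\frac13$. Assume that they hold.

Call the entry of $x_{e_i}$ an *event* of tier $i$. Just before such an event, no variable with key below $\kappa_i$ is improving. By (a) and (d), every cell that is on is wanted. No tier pulses, since by (c) the highest pulsing tier would have an improving variable with key below $1-1/d$. It follows that every stem $i'$ with $\kappa_{i'}<\kappa_i$ is complete, and that all descendants of $e_i$ are off. The same argument shows that all stems are complete when the algorithm stops.

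We claim that after an event of tier $i$, and before the next event, there is a moment at which all cells of the lower tiers are off. The remaining cells of stem $i$ have keys below $\kappa_i$, so they are switched on before any other cell is switched. Tier $i$ then pulses.

While it pulses, (c) provides an improving variable with key below $1-1/d$. So no event occurs, no cell of a higher tier is switched, and the algorithm does not stop. By (b), a variable with key above $\frac12$ must enter to complete a branch. Just before it enters, (a) shows that every cell that is on is wanted. Exactly one tier above $i-1$ pulses, so all cells of tier $i-1$ are off, and that tier does not pulse. The same then holds for tier $i-2$, and so on. This proves the claim.

Let $n_s$ be the number of events of tier $i_s$. The cell $e_{i_s}$ is on at every event of the tiers $i_{s+1},\dots,i_a$, and at the end. It is off at the start, and at some moment between any two of these times. Hence

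$$n_s\geqslant 1+n_{s+1}+\dots+n_a ,$$

and there are at least $2^a-1$ pivots. ∎

PROOF OF THEOREM 1.2. Apply Theorem 1.3, with $p=\frac13$, to the program of Theorem 5.1. The result has $O(L^3\log^{12}L)$ variables and requires at least $2^{\sqrt L}-1$ pivots under every ordering. Take $L$ to be a sufficiently small constant multiple of $n^{1/3}/\log^4 n$, rounded down. Add variables fixed at 1 to reach exactly $n$. ∎

**6. Concluding remarks.** Changing the ordering from time to time does not remove the difficulty.

*Observation 6.1.* For every $r\geqslant 0$ there is a nondegenerate program with at most $(r+1)(n+2)$ variables on which the bound of Theorem 1.2 holds even if the ordering may be replaced $r$ times during the run, in any manner.

To see this, let $(P,c)$ be the program of Theorem 1.2, with optimal value $c^*$. Let $(P',c')$ be another nondegenerate program, whose starting vertex is the unique optimum of an objective $c''$. On $P^+\times P'$ put $D=(c^*-c)+\eta\bar s$, where $\eta>0$ is smaller than every positive value of $c^*-c$ at a vertex. Replace $\bar s$ by $\tilde s=\bar s+\varepsilon(c'-c'')$ and maximize $-D+\varepsilon\eta c''$.

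Rule I first solves $P$, while the second factor stays at its starting vertex. Then $s$ enters. The objective equals $-(c^*-c)-\eta\tilde s+\varepsilon\eta c'$, so Rule I goes on to solve $P'$. Iterating the construction forces $r+1$ successive runs on copies of $P$, and one of these is made under a single ordering.

We close with the relation to earlier work. The lower bounds of [2], [7] and [6], for Rule I and for more general index-based rules, choose the ordering along with the program. The bound of [9] averages over orderings. The only earlier superpolynomial bound known to us that covers every ordering comes from the 2026 disproof of the polynomial Hirsch conjecture (see the account in [3, §1]), which makes every simplex path superpolynomial on some programs. By [10], no argument about the length of a shortest path can give more than $n^{O(\log n)}$. Theorem 1.2 shows that the restriction to a fixed ordering costs much more than the geometry does. Black and Xue [4] proved a result of the same kind for parametric paths, in which the auxiliary objective plays the part of the ordering.

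The polytope $\Gamma$ is modelled on the counterexamples of Klee and Walkup [11] and Todd [12] to the unbounded and monotone forms of the Hirsch conjecture. Some such ingredient is needed. If a monotone path to an optimum exists on which no variable leaves the basis after entering it, then numbering the variables in order of entry makes Rule I follow that path. The small changes of facets in §3 are in the spirit of the deformed products of Amenta and Ziegler [1].

We have not shown that the best ordering can need $2^{\Omega(n)}$ pivots, and we do not claim that the exponent $1/6$ is best possible. Theorem 1.3 loses a cube root, up to a logarithmic factor, and would transfer any stronger bound that holds for a constant fraction of the orderings.
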